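# A SHORT PROOF OF THE STOCHASTIC EXPANSION FOR MARGINAL INTEGRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee (2004) gave a stochastic expansion of the local linear marginal integration estimator, valid up to the boundary, and deduced that twice continuously differentiable additive components are estimated at rate $n^{-2/5}$ in dimension at most four. We prove the expansion under Lee's assumptions by one conditional variance bound, with no series expansion of the inverse design matrix. The remainder is small in probability uniformly over the point of estimation. Its supremum is small under a further moment condition, and the estimator is asymptotically normal under a Lindeberg condition. Examples show that these last two conclusions do not follow from the original assumptions alone. The proof also covers local polynomial smoothers.

*AMS 2000 subject classifications.* Primary 62G08; Secondary 62G20.
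*Keywords.* Marginal integration, additive model, local polynomial smoothing, conditional variance.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample from the law of $(X,Y)$, with $X$ taking values in $[0,1]^d$, and put $m(x)=E(Y|X=x)$. The model is called additive if

$$m(x)=m_0+m_1(x_1)+\cdots+m_d(x_d),\qquad E\,m_j(X_{1j})=0. \tag{1.1}$$

Marginal integration (Newey, 1994; Linton and Nielsen, 1995) estimates $m_j$ by integrating a $d$-dimensional smoother over the other coordinates.

The difficulty in analysing it is the random inverse matrix in the local linear smoother. With a common bandwidth $h$, linearizing the smoother leaves a uniform error $O\{\log n/(nh^d)\}$; see Kong *et al.* (2010). For $h\asymp n^{-1/5}$ this bound is negligible against $n^{-2/5}$ only when $d\le2$. Fan *et al.* (1998) treated a variant of the estimator in higher dimensions, using additional smoothness and higher-order kernels.

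Lee (2004) reached $d\le4$ with two derivatives. That proof expands the inverse in a Neumann series, estimates each term after integration, and stops when a crude bound on the tail suffices. Terms up to the fourth power are needed for $d=4$, and the number is unbounded over the admissible bandwidths. The termwise estimate, equation (4.3) of that paper, is stated without proof.

We show that neither the series nor the termwise estimates are needed. The error in the inverse depends only on the predictors, so the entire remainder is a linear smoother of the responses. If that error is at most $\rho$, the weights are $O\{\rho/(nh_j)\}$ and their absolute values sum to $O(\rho)$. The conditional variance is therefore $O\{\rho^2/(nh_j)\}$, and it is enough that $\rho\to0$.

The ingredients are familiar. Conditioning on the predictors is standard in local regression (Ruppert and Wand, 1994), as is bounding a variance by the largest weight times the sum of the weights (Tsybakov, 2009, Section 1.6). The closest idea we know is in the theory of series estimators, where the error in the inverse Gram matrix is likewise held fixed given the regressors (Newey, 1997; Belloni *et al.*, 2015, Lemmas 4.1 and 4.2; Cattaneo *et al.*, 2020). Our truncation and grid arguments are also standard (Masry, 1996). What we add is the observation that these devices give Lee's expansion directly, over its whole range of bandwidths. Beyond elementary probability, we use only Bernstein's inequality and the Lindeberg–Feller theorem.

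## 2. THE LOCAL LINEAR SMOOTHER

Fix a weight function $q$ with $\int q=1$. Let $x_{-j}$ be $x$ without its $j$th coordinate, and let $q_{-j}(x_{-j})=\int q(x)\,dx_j$. For a function $g$ on $[0,1]^d$, write

$$\Pi_j[g](t)=\int g(x)\,q_{-j}(x_{-j})\,dx_{-j}\Big|_{x_j=t}.$$

Given kernels $K_r$ and bandwidths $h_r$, let $K(u)=\prod_rK_r(u_r)$, $H=\operatorname{diag}(h_1,\dots,h_d)$, $h=\max_rh_r$ and $h_{\rm prod}=\prod_rh_r$. With $a(u)=(1,u^T)^T$, set

$$u_i(x)=H^{-1}(X_i-x),\qquad k_i(x)=\frac{K(u_i(x))}{nh_{\rm prod}},\qquad S(x)=\sum_ik_i\,a(u_i)a(u_i)^T .$$

We often omit the argument $x$. The local linear smoother is $\widetilde m=e_1^TS^{-1}\sum_ia(u_i)k_iY_i$, where $e_1=(1,0,\dots,0)^T$. The marginal integration estimator of $\alpha_j=\Pi_j[m]$ is $\widehat\alpha_j=\Pi_j[\widetilde m]$, defined arbitrarily if $S$ is singular somewhere. Under (1.1), the components and the regression function are estimated by

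$$\widehat m_j(t)=\widehat\alpha_j(t)-n^{-1}\sum_i\widehat\alpha_j(X_{ij}),\qquad \widehat m(x)=\bar Y+\sum_j\widehat m_j(x_j).$$

The following are Lee's assumptions. They do not include additivity.

- **(A1)** Each $K_r$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **(A2)** The density $f$ of $X$ is Lipschitz and positive on its support $[0,1]^d$.
- **(A3)** $q$ is continuous and vanishes outside $[0,1]^d$.
- **(A4)** $m\in C^2([0,1]^d)$.
- **(A5)** $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ is continuous on $[0,1]^d$.
- **(A6)** $h_r\asymp n^{-\gamma_r}$, where $\gamma_r>0$ and $\sum_r\gamma_r<1$.

Let $I_r(t)=[-t/h_r,(1-t)/h_r]$ and $I_x=\prod_rI_r(x_r)$. Define

$$M(x)=\int_{I_x}a(u)a(u)^TK(u)\,du,\qquad Y_i^*(x)=Y_i-m(x)-(X_i-x)^T\nabla m(x),$$

$$T_j=\sum_i\Pi_j\big[e_1^T(fM)^{-1}a(u_i)k_iY_i^*\big],\qquad R_j=\widehat\alpha_j-\alpha_j-T_j .$$

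Let $\mathcal F$ be the $\sigma$-field generated by $X_1,\dots,X_n$, and put

$$\delta_j=h^2+(nh_j)^{-1/2},\qquad \rho=h+\{\log n/(nh_{\rm prod})\}^{1/2}.$$

By (A6), $\rho$ tends to zero at a polynomial rate. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, the sample or the point of estimation.

**THEOREM 2.1.** *Assume (A1)–(A6).*

*(i) On events $\Omega_n\in\mathcal F$ with $P(\Omega_n)\to1$,*

$$\sup_{t\in[0,1]}E\{R_j(t)^2|\mathcal F\}\le C\rho^2\delta_j^2 .$$

*Hence $\widehat\alpha_j(t)-\alpha_j(t)=T_j(t)+o_p(\delta_j)$ uniformly in $t$, in the sense that $\sup_tP\{|R_j(t)|>\eta\delta_j\}\to0$ for every $\eta>0$.*

*(ii) If $\nu\ge2$ and $E|Y|^\nu<\infty$, which is automatic for $\nu=2$, then*

$$\sup_{t\in[0,1]}|R_j(t)|=O_p\Big\{\rho\log n\Big(\delta_j+\frac{n^{1/\nu}}{nh_j}\Big)\Big\}.$$

*In particular, the supremum is $o_p(\delta_j)$ if $\nu\ge2/(1-\gamma_j)$.*

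The uniformity in Theorem 2.1 of Lee (2004) can be read with the supremum outside or inside the probability. Part (i) proves the first reading under the original assumptions, with a rate. The second reading is false under those assumptions (Proposition 2.1), and part (ii) repairs it. When all $h_r\asymp n^{-1/5}$, the bound in (ii) is $o_p(\delta_j)$ with no extra assumption for $d\le3$, and with any $\nu>2$ for $d=4$.

For the limit distribution, put $\mu_l=\int_{I_j(t)}v^lK_j(v)\,dv$ and let

$$K_j^*(v,t)=\frac{\mu_2-\mu_1v}{\mu_0\mu_2-\mu_1^2}\,K_j(v)$$

be the equivalent kernel (Fan and Gijbels, 1996). Define

$$b_{j,j}(t)=\Pi_j[\partial_j^2m](t)\int_{I_j(t)}v^2K_j^*(v,t)\,dv,\qquad b_{r,j}(t)=\Pi_j[\partial_r^2m](t)\int v^2K_r(v)\,dv\quad(r\ne j),$$

$$s_j^2(t)=\Pi_j[\sigma^2q_{-j}/f](t)\int_{I_j(t)}K_j^*(v,t)^2\,dv .$$

With $\varepsilon_i=Y_i-m(X_i)$, the noise part of $T_j$ is the *iid* sum

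$$N_j(t)=\sum_iw_{ij}(t)\varepsilon_i,\qquad w_{ij}=\Pi_j\big[e_1^T(fM)^{-1}a(u_i)k_i\big].$$

Writing $\xi_{ij}=(nh_j)^{1/2}w_{ij}(t)\varepsilon_i$, its Lindeberg condition is

- **(L)** $nE\{\xi_{1j}^2\,1(|\xi_{1j}|>\eta)\}\to0$ for every $\eta>0$.

Below, the points $t\in[0,1]$ and $x\in[0,1]^d$ may depend on $n$, and $Z_n$ denotes some sequence converging in law to $N(0,1)$.

**THEOREM 2.2.** *Under (A1)–(A6),*

$$\widehat\alpha_j(t)-\alpha_j(t)=N_j(t)+\frac12\sum_{r=1}^db_{r,j}(t)h_r^2+o_p(\delta_j),\qquad nh_j\operatorname{Var}N_j(t)=s_j^2(t)+o(1). \tag{2.1}$$

*The representation*

$$N_j(t)=(nh_j)^{-1/2}\{s_j(t)Z_n+o_p(1)\} \tag{2.2}$$

*holds if and only if (L) does. A sufficient condition for (L) is*

$$\lim_{y\to\infty}\ \sup_xE\{\varepsilon_1^2\,1(|\varepsilon_1|>y)\,|\,X_1=x\}=0. \tag{2.3}$$

Lee's Theorem 2.2 is the result of substituting (2.2) into (2.1), and we recover it in every case in which it is true. Indeed, if $nh_jh^4\to\infty$, the normal term is absorbed by the remainder and (2.1) alone suffices. Otherwise $\delta_j\asymp(nh_j)^{-1/2}$, so Lee's statement is equivalent to (2.2), and hence to (L).

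Under (1.1), $b_{j,j}(t)=m_j''(t)\int_{I_j(t)}v^2K_j^*(v,t)\,dv$. Let $b_j^c(t)=b_{j,j}(t)-E\,b_{j,j}(X_{1j})$.

**THEOREM 2.3.** *Under (A1)–(A6) and (1.1),*

$$\widehat m_j(t)-m_j(t)=N_j(t)+\tfrac12b_j^c(t)h_j^2+o_p(\delta_j).$$

*In particular, the error is $O_p(n^{-2/5})$ if $d\le4$ and all $h_r\asymp n^{-1/5}$. Under (L), $N_j(t)$ may be replaced by $(nh_j)^{-1/2}s_j(t)Z_n$.*

Finally, let $v_n^2(x)=\sum_js_j^2(x_j)/(nh_j)$ and $\beta_n(x)=\frac12\sum_jb_j^c(x_j)h_j^2$.

**THEOREM 2.4.** *Under (A1)–(A6), $\operatorname{Cov}\{T_j(x_j),T_r(x_r)\}=O(n^{-1})$ for $j\ne r$. If also (1.1) holds, all $h_j\asymp h$, and (L) holds at $x_j$ for each $j$, then*

$$\widehat m(x)-m(x)=v_n(x)Z_n+\beta_n(x)+o_p\{h^2+(nh)^{-1/2}\}.$$

In the last two theorems Lee absorbs the stochastic remainder into $Z_n$, and in the last one writes the bias as $\beta_n\{1+o_p(1)\}$. These forms follow from ours when the relevant coefficients, $s_j(t)$, $nhv_n^2$ and $|\beta_n|/h^2$, stay away from zero. We keep the remainders to cover degenerate cases too. For instance, if $\sigma\equiv0$ and $m$ is linear with $m_j\not\equiv0$, then $\widehat m_j-m_j=-n^{-1}\sum_im_j(X_{ij})$, which need not be $o_p(h^2)$.

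**PROPOSITION 2.1.** *Assumptions (A1)–(A6) imply neither (a) the representation (2.2), even when $d=2$ and $h_1=h_2=n^{-1/5}$, nor (b) $\sup_t|R_j(t)|=o_p(\delta_j)$.*

## 3. THE LOCAL POLYNOMIAL SMOOTHER

For a fit of degree $p\ge1$, let $a(u)$ list the monomials of total degree at most $p$, starting with $1$. Let $Y_i^*(x)$ be $Y_i$ minus the value at $X_i$ of the Taylor polynomial of $m$ of degree $p$ about $x$. Put $\delta_j=h^{p+1}+(nh_j)^{-1/2}$. Let $K_j^*(\cdot,t)$ be the unique product of $K_j$ with a polynomial of degree at most $p$ such that

$$\int_{I_j(t)}v^lK_j^*(v,t)\,dv=1(l=0),\qquad 0\le l\le p. \tag{3.1}$$

The estimators and $S,M,T_j,R_j,N_j,s_j$ are then defined as before. For every $p$, including $p=1$, write

$$L(u,x)=e_1^TM(x)^{-1}a(u)K(u).$$

If $h_r\le x_r\le1-h_r$ for all $r\ne j$, then $M(x)$ depends only on $x_j$, and we denote $L(u,x)$ by $L_j(u,x_j)$.

**THEOREM 3.1.** *Replace (A4) by $m\in C^{p+1}([0,1]^d)$. Then Theorems 2.1–2.4 hold for the fit of degree $p$, under their respective remaining assumptions, with $h^{p+1}$ in place of $h^2$ in the remainders. In multi-index notation, the bias in (2.1) becomes*

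$$\sum_{|\kappa|=p+1}\frac{\Pi_j[\partial^\kappa m](t)}{\kappa!}\int_{u_j\in I_j(t)}(Hu)^\kappa L_j(u,t)\,du. \tag{3.2}$$

*The term $\frac12b_j^c(t)h_j^2$ becomes $\{b_j(t)-E\,b_j(X_{1j})\}h_j^{p+1}$, where*

$$b_j(t)=\frac{m_j^{(p+1)}(t)}{(p+1)!}\int_{I_j(t)}v^{p+1}K_j^*(v,t)\,dv .$$

*The rate in Theorem 2.3 becomes $n^{-(p+1)/(2p+3)}$, for $d\le2p+2$ and all $h_r\asymp n^{-1/(2p+3)}$.*

The rate and the range of $d$ are those given by Lee for odd $p$. For $p\ge3$ the bias formulas correct the printed ones. Mixed derivatives occur in (3.2), equivalent kernels replace $K_r$ for $r\ne j$, and the factor $1/2$ in Lee's Theorem 3.3 becomes $1/(p+1)!$.

## 4. PROOFS

### 4.1. Proof of Theorem 2.1

We first record the usual uniform form of Bernstein's inequality.

**LEMMA 4.1.** *Let $\zeta_1,\dots,\zeta_n$ be independent random functions on a unit cube of fixed dimension. Suppose that each is $n^A$-Lipschitz for a fixed $A>0$, that $|\zeta_i|\le\lambda$, and that $\sum_i\operatorname{Var}\zeta_i(x)\le\omega^2$ for all $x$. Then, with probability at least $1-1/n$,*

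$$\sup_x\Big|\sum_i\{\zeta_i(x)-E\zeta_i(x)\}\Big|\le C(\omega\sqrt{\log n}+\lambda\log n+1/n).$$

*Proof.* At a fixed $x$, Bernstein's inequality bounds the probability of a deviation larger than $y$ by $2\exp\{-y^2/(2\omega^2+4\lambda y/3)\}$. Take $y=C(\omega\sqrt{\log n}+\lambda\log n)$ and sum over the polynomially many points of a grid of mesh $n^{-A-2}$. Moving to the nearest grid point changes the centered sum by at most $C/n$. ∎

*The design matrix.* For a monomial $\phi$, apply the lemma to $\zeta_i=k_i\phi(u_i)$, with $\lambda=\omega^2=C/(nh_{\rm prod})$. This gives $\Omega_n\in\mathcal F$ with $P(\Omega_n)\to1$ on which, for all $x$ and all $\phi$ of degree at most 3,

$$\Big|\sum_ik_i\phi(u_i)-\int_{I_x}\phi(u)K(u)f(x+Hu)\,du\Big|\le C\Big(\frac{\log n}{nh_{\rm prod}}\Big)^{1/2}. \tag{4.1}$$

Replacing $f(x+Hu)$ by $f(x)$ costs at most $Ch$. Thus $\|S-fM\|\le C\rho$ on $\Omega_n$.

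Each $I_r(x_r)$ contains $[0,1]$ or $[-1,0]$. So $M(x)$ dominates one of the $2^d$ fixed matrices $\int_Jaa^TK$, where $J$ is a product of such intervals. These are positive definite, since $K>0$ on an open subset of $J$ and a nonzero polynomial cannot vanish on an open set. Hence, on $\Omega_n$ and for all $x$,

$$\|(fM)^{-1}\|+\|S^{-1}\|\le C,\qquad \|S^{-1}-(fM)^{-1}\|=\|S^{-1}(fM-S)(fM)^{-1}\|\le C\rho. \tag{4.2}$$

*Part (i).* For an $\mathcal F$-measurable matrix function $G$ with $\sup_x\|G(x)\|\le g$, consider

$$U^G=\sum_i\Pi_j\big[e_1^TG\,a(u_i)k_iY_i^*\big]=\sum_iw_i^G\varepsilon_i+B^G,\qquad w_i^G=\Pi_j\big[e_1^TG\,a(u_i)k_i\big].$$

Here $B^G$ is the first sum with $Y_i^*$ replaced by the Taylor remainder $D_i=Y_i^*-\varepsilon_i$. Both $w_i^G$ and $B^G$ are $\mathcal F$-measurable. Wherever $k_i\ne0$, we have $\|a(u_i)\|\le C$ and $|D_i|\le Ch^2$. Moreover,

$$\int k_i(x)\,dx_{-j}\le\frac{C}{nh_j}1(|X_{ij}-x_j|\le h_j),\qquad \sum_ik_i(x)\le C. \tag{4.3}$$

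The first bound always holds, because each $K_r$ integrates to one. The second holds on $\Omega_n$, by (4.1) with $\phi=1$. Since $q_{-j}$ is bounded, it follows that on $\Omega_n$

$$|w_i^G(t)|\le\frac{Cg}{nh_j}1(|X_{ij}-t|\le h_j),\qquad \sum_i|w_i^G(t)|\le Cg,\qquad |B^G(t)|\le Cgh^2. \tag{4.4}$$

Given $\mathcal F$, the $\varepsilon_i$ are independent and centered, with bounded variances. Therefore

$$E\{U^G(t)^2|\mathcal F\}\le C\max_i|w_i^G(t)|\sum_i|w_i^G(t)|+B^G(t)^2\le Cg^2\delta_j^2. \tag{4.5}$$

Least squares reproduces linear functions, so $\widehat\alpha_j-\alpha_j=U^{S^{-1}}$. By definition, $T_j=U^{(fM)^{-1}}$. Thus $R_j=U^G$ with $G=S^{-1}-(fM)^{-1}$, and (4.2) allows $g=C\rho$ in (4.5). Chebyshev's inequality then gives $P\{|R_j(t)|>\eta\delta_j\}\le P(\Omega_n^c)+C\rho^2/\eta^2$ for all $t$. This proves (i).

*Part (ii).* Keep this $G$, and put $\tau=n^{1/\nu}+(nh_j)^{1/2}$ and $\varepsilon_i'=\varepsilon_i1(|\varepsilon_i|\le\tau)$. Since $nP(|\varepsilon_1|^\nu>n)\to0$, with probability tending to one $\varepsilon_i'=\varepsilon_i$ for all $i$.

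On $\Omega_n$, apply Lemma 4.1 conditionally on $\mathcal F$ to $\zeta_i=w_i^G\varepsilon_i'$. Its Lipschitz hypothesis holds because $S$, $fM$ and $a(u_i)k_i$ have Lipschitz constants polynomial in $n$, and the inverses in (4.2) are bounded. By (4.4) and $\tau^2\ge nh_j$, we may take $\lambda=\omega=C\rho\tau/(nh_j)$. Also $|E(\varepsilon_i'|\mathcal F)|\le C/\tau$, so the conditional mean of $\sum_i\zeta_i$ is at most $C\rho/\tau\le C\lambda$ in absolute value. As $1/n\le C\lambda$, we obtain $\sup_t|R_j(t)|=O_p(\rho h^2+\lambda\log n)$, which gives (ii). ∎

### 4.2. Proof of Theorem 2.2

Write $T_j=N_j+B_j$, where $B_j=B^{(fM)^{-1}}$. The function $L$ of Section 3 is uniformly bounded. If $h_r\le x_r\le1-h_r$ for all $r\neq j$, symmetry of the kernels makes $M(x)$ block diagonal, with one block belonging to $(1,u_j)$. Inverting that block gives

$$L_j(u,t)=K_j^*(u_j,t)\prod_{r\ne j}K_r(u_r). \tag{4.6}$$

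*Bias.* Wherever $k_i\ne0$, we have $D_i=\frac12(Hu_i)^T\nabla^2m(x)(Hu_i)+o(h^2)$ uniformly. By (4.1), on $\Omega_n$,

$$B_j=\frac12\Pi_j\Big[\int_{I_x}(Hu)^T\nabla^2m(x)(Hu)\,L(u,x)\,du\Big]+o(h^2).$$

Outside a set of $x_{-j}$ of measure $O(h)$, (4.6) applies and the mixed terms vanish by symmetry. Hence, on $\Omega_n$ and uniformly in $t$,

$$B_j(t)=\frac12\sum_rb_{r,j}(t)h_r^2+o(h^2). \tag{4.7}$$

*Variance.* A change of variables gives $w_{ij}(t)=(nh_j)^{-1}\psi\{(X_{ij}-t)/h_j,\,X_{i,-j}\}$, where

$$\psi(v,z)=\int L(u,x)\frac{q_{-j}(x_{-j})}{f(x)}\,du_{-j},\qquad u_j=v,\quad x_j=t,\quad x_r=z_r-h_ru_r\ \ (r\ne j),$$

and the integrand is zero for $x\notin[0,1]^d$. The function $\psi$ is uniformly bounded and vanishes for $|v|>1$. Write $(t,z)$ for the point with $x_j=t$ and $x_{-j}=z$. By (4.6) and uniform continuity,

$$\psi(v,z)=K_j^*(v,t)\,q_{-j}(z)/f(t,z)+o(1)$$

uniformly in $v$, $t$ and $z\in[2h,1-2h]^{d-1}$. Consequently

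$$nh_j\operatorname{Var}N_j(t)=\int_{I_j(t)}\int\psi(v,z)^2\,(\sigma^2f)(t+h_jv,z)\,dz\,dv=s_j^2(t)+o(1).$$

Together with (4.7) and Theorem 2.1(i), this proves (2.1).

*Normality.* The Lindeberg–Feller theorem (Feller, 1971, Section XV.6) implies the following. Sums of $n$ centered *iid* variables, whose law may depend on $n$ and whose total variance tends to $s^2>0$, converge in law to $N(0,s^2)$ if and only if Lindeberg's condition holds. If $s=0$, both properties hold trivially.

Apply this to $V_n=\sum_i\xi_{ij}$ along subsequences on which the bounded sequence $s_j(t)$ converges. It shows that (L) is equivalent to $\pi_n\to0$, where $\pi_n$ is the bounded Lipschitz distance between the law of $V_n$ and $N(0,s_j^2(t))$. Clearly (2.2) implies $\pi_n\to0$. Conversely, take $Z_n=V_n/s_j(t)$ when $s_j(t)>\pi_n^{1/2}$. Along the remaining indices, $s_j(t)\to0$ and $V_n=o_p(1)$, so any asymptotically standard normal $Z_n$ will do.

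Finally, by (4.3),

$$|\xi_{1j}|\le C(nh_j)^{-1/2}|\varepsilon_1|\,1(|X_{1j}-t|\le h_j).$$

The quantity in (L) is therefore at most $C\sup_xE\{\varepsilon_1^2\,1(|\varepsilon_1|>c\eta\sqrt{nh_j})\,|\,X_1=x\}$, which tends to zero under (2.3). ∎

### 4.3. Proofs of Theorems 2.3 and 2.4

For a function $g$ on $[0,1]$, write $\overline g=n^{-1}\sum_ig(X_{ij})$. Under (1.1), $\alpha_j-m_j$ is constant, so

$$\widehat m_j-m_j=(N_j-\overline{N_j})+(B_j-\overline{B_j})+(R_j-\overline{R_j})-\overline{m_j}.$$

The last term is $O_p(n^{-1/2})$. The points $X_{ij}$ are $\mathcal F$-measurable, so Theorem 2.1(i) and Minkowski's inequality give $R_j(t)-\overline{R_j}=O_p(\rho\delta_j)$. For $r\ne j$ the function $b_{r,j}$ is constant, and $b_{j,j}$ is bounded. Thus (4.7) and Chebyshev's inequality give $B_j(t)-\overline{B_j}=\frac12b_j^c(t)h_j^2+o_p(h^2)$.

By (4.4), on $\Omega_n$ the conditional covariance of $N_j(t)$ and $N_j(t')$ is at most $C(nh_j)^{-1}1(|t-t'|\le2h_j)$ in absolute value. The expected fraction of pairs $(i,l)$ with $|X_{ij}-X_{lj}|\le2h_j$ is $O(h_j+1/n)=O(h_j)$. Hence $\overline{N_j}=O_p(n^{-1/2})=o_p(\delta_j)$. This proves Theorem 2.3, since $h_r\asymp n^{-1/5}$ satisfies (A6) when $d\le4$.

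For Theorem 2.4, the first bound in (4.3) shows that the $i$th summands of $T_j(x_j)$ and $N_j(x_j)$ are bounded in absolute value by

$$A_{ij}=C(nh_j)^{-1}(1+|\varepsilon_i|)\,1(|X_{ij}-x_j|\le h_j).$$

As $f$ and $\sigma^2$ are bounded, $EA_{ij}\le C/n$ and $E(A_{ij}A_{ir})\le C/n^2$ for $j\ne r$. So the covariances are $O(1/n)$, both for the $T_j$ and for the $N_j$.

When all $h_j\asymp h$, the *iid* sum $(nh)^{1/2}\sum_jN_j(x_j)$ therefore has variance $nhv_n^2(x)+o(1)$. It inherits Lindeberg's condition from its $d$ parts, because

$$\Big(\sum_jy_j\Big)^2\,1\Big(\Big|\sum_jy_j\Big|>\eta\Big)\le d^2\sum_jy_j^2\,1(|y_j|>\eta/d).$$

As in Section 4.2, it equals $(nh)^{1/2}v_n(x)Z_n+o_p(1)$. It remains to sum Theorem 2.3 over $j$ and to use $\bar Y-m_0=O_p(n^{-1/2})$. ∎

### 4.4. Proof of Theorem 3.1

Take monomials of degree at most $2p+1$ in (4.1). Least squares now reproduces polynomials of degree $p$, and wherever $k_i\neq0$,

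$$D_i=\sum_{|\kappa|=p+1}\frac{\partial^\kappa m(x)}{\kappa!}(Hu_i)^\kappa+o(h^{p+1})$$

uniformly. Section 4.1 thus applies with $h^{p+1}$ for $h^2$, and the bias calculation of Section 4.2 gives (3.2).

In place of (4.6) we need only the marginals of $L$. For any $x$ and $r$, integrate $L(u,x)$ over $u_l\in I_l(x_l)$ for all $l\ne r$. The result is $K_r(u_r)$ times a polynomial of degree at most $p$. It satisfies (3.1), because $\int_{I_x}L(u,x)a(u)^T\,du=e_1^T$. It therefore equals $K_r^*(u_r,x_r)$.

With $r=j$, this gives the approximation of $\psi$ in Section 4.2, and so the variance. Under (1.1), only pure derivatives occur in (3.2). By the same identity, the term for coordinate $j$ is $b_j(t)h_j^{p+1}$, and the other terms do not depend on $t$. The normality argument and Section 4.3 now apply unchanged. ∎

### 4.5. Proof of Proposition 2.1

*(a)* Let $X$ be uniform on $[0,1]^2$. Given $X=x$ with $x_1>0$, let $Y=\pm x_1^{-3}$ with probability $x_1^6/2$ each, and $Y=0$ otherwise. Then $m\equiv0$ and $\sigma^2\equiv1$. The probability that $Y_i\ne0$ for some $i$ with $X_{i1}\le h_1$ is at most $nh_1^7\to0$. So $N_1(0)=0$ with probability tending to one, whereas $s_1(0)$ is a positive constant. This contradicts (2.2).

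*(b)* Take $d=2$, $m\equiv0$, $f(x)=\frac34(1+x_2^2)$, $h_1=n^{-0.9}$ and $h_2=n^{-0.01}$. Let $q\ge0$ be supported in $[1/4,3/4]^2$. Let the errors be independent of the predictors, with Student's distribution on three degrees of freedom. Then $R_1=\sum_iw_i^G\varepsilon_i$ with $G=S^{-1}-(fM)^{-1}$.

For $t\in[h_1,1-h_1]$, we have $e_1^TM^{-1}=e_1^T$ on the range of integration. Since $\sum_ia(u_i)k_i=Se_1$, on $\Omega_n$

$$\sum_iw_i^G(t)=\Pi_1\Big[1-f^{-1}\sum_ik_i\Big](t)\le-cn^{-0.02}.$$

The inequality holds because, by (4.1), $\sum_ik_i=f+\frac34h_2^2\int v^2K_2(v)\,dv+O(n^{-0.045}\sqrt{\log n})$.

The intervals of radius $h_1$ about $t_l=3lh_1$, $1\le l\le1/(4h_1)$, are disjoint. At least half of them therefore contain at most $Cn^{0.1}$ of the $X_{i1}$. For each such $l$, some weight satisfies $|w_i^G(t_l)|\ge cn^{-0.12}$. By symmetry and independence of the errors,

$$P\{|R_1(t_l)|\ge1\,|\,\mathcal F\}\ge\tfrac12P(|\varepsilon_1|\ge Cn^{0.12})\ge cn^{-0.36}.$$

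The $R_1(t_l)$ involve disjoint sets of errors, so they are conditionally independent. Hence, on $\Omega_n$,

$$P\Big\{\sup_t|R_1(t)|<1\,\Big|\,\mathcal F\Big\}\le\exp(-cn^{0.54})\to0,$$

although $\delta_1\to0$. ∎
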